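\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\mA}{\mathbf{A}}
\newcommand{\mB}{\mathbf{B}}
\newcommand{\mM}{\mathbf{M}}
\newcommand{\mL}{\mathbf{L}}
\newcommand{\mP}{\mathbf{P}}
\newcommand{\mQ}{\mathbf{Q}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\vs}{\mathbf{s}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vd}{\mathbf{d}}
\newcommand{\vf}{\mathbf{f}}
\newcommand{\vphi}{\boldsymbol{\varphi}}
\newcommand{\vpsi}{\boldsymbol{\psi}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\0}{\mathbf{0}}
\newcommand{\cN}{\mathcal{N}}
\DeclareMathOperator{\diag}{diag}

\title{Bi-SIS Epidemics on Undirected Graphs - Sharp Displacement and
Prevalence Bounds for Coexistence Equilibria}
\author{Claude}
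\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the mean-field model of two \textit{Susceptible-Infected-Susceptible}
(SIS) viruses competing on overlaid undirected graphs, each virus having one
recovery rate for all nodes. Doshi, Hu and Eun showed that, at a coexistence
equilibrium, strengthening one virus moves two conditional infection
probabilities in opposite directions at every node. We bound the size of this
movement from below, for finite changes of the rate and with optimal factors.
We also show that one virus replaces the other one for one, up to a
node-averaged error of at most the cube root of the change in its reproduction
number. The exponent $1/3$ is optimal. Finally, we bound the odds of infection
of a random node by $c_*(R-1)$, where $R>1$ is the larger reproduction number
and $c_*=1.01999\ldots$ is the best constant independent of $R$. The earlier
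spectral bound has constant $2$ for viruses of equal strength.
\end{abstract}

\section{Introduction}

Rival products, opinions and pathogen strains often reach the same population
through different contact networks. The \textit{bi-SIS} model describes such
competition by placing two mutually exclusive SIS viruses on two graphs with a
common node set \cite{prakash,sahneh}. A basic question is how much each virus
gains or loses in the long run when one of them is made stronger.

For a single virus, Lajmanovich and Yorke \cite{yorke} proved that the infection
persists exactly when the reproduction number $R$ exceeds one. On an undirected
graph its average prevalence is then at most $1-1/R$ \cite{mieghem,dhe}. For two
viruses, Doshi, Mallick and Eun \cite{dme} gave spectral conditions for
exclusion and for the existence of \textit{coexistence equilibria} (CE). Later
works treat generic finiteness and counting of equilibria \cite{yal,ay}, further
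existence conditions \cite{janson}, and feedback control \cite{gya}.

The closest work to ours is that of Doshi, Hu and Eun \cite{dhe}. Write
$x_i,y_i$ for the probabilities that node $i$ carries Virus 1 or Virus 2 at a
CE. Their main theorem states that $x_i/(1-y_i)$ strictly increases and
$y_i/(1-x_i)$ strictly decreases with the strength of Virus 1. From it they
deduce a nodewise comparison with the single-virus equilibria, and the bound
$1-1/(R_1+R_2-1)$ on the average total prevalence, where $R_1,R_2$ are the
reproduction numbers. We know of no later sharpening of these estimates. The
theorem determines the direction of the change, but not its size.

In this paper we strengthen that theorem and both of its consequences, for
undirected graphs and node-independent recovery rates. Theorem~\ref{thm:rates}
replaces the two signs by explicit, optimal factors.
Theorem~\ref{thm:cube} bounds the mismatch between the gain of one virus and the
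loss of the other by a sharp cube-root law, uniformly over graphs.
Theorem~\ref{thm:prev} improves the prevalence bound for all $R_1,R_2>1$. It
shows that a second virus can push the odds of infection above the single-virus
bound for the larger reproduction number, but by less than two percent.

Our comparison of equilibria builds on a cubic sign argument from
Lotka--Volterra competition. He and Ni \cite{heni} used it to prove stability of
coexistence states, Bai and Li \cite{baili} developed a nonlinear version for
symmetric nonlocal dispersal, and Chen, Shi, Shuai and Wu \cite{cssw} treated
patch models. We apply the idea to two \textit{different} systems and keep the
remainder, which turns it into a quantitative estimate.

Section~\ref{sec:primer} describes the model and the results of \cite{dhe}.
Section~\ref{sec:main} states our bounds, and Section~\ref{sec:tight} shows that
they are tight on connected simple graphs. Section~\ref{sec:concl} concludes.
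The remaining proofs are in the Appendix.

\section{Bi-SIS Epidemic Model - Background}\label{sec:primer}

\subsection{Basic Notations}
The node set is $\cN=\{1,\dots,N\}$. Vectors and matrices are bold, and
inequalities between them are entrywise, with $\ll$ meaning strict inequality in
every entry. The spectral radius is $\lambda(\cdot)$. We put $t_+=\max(t,0)$ and
$t_-=\max(-t,0)$. The \textit{components} of a symmetric non-negative matrix are
the connected components of the graph of its positive entries. The cut norm is
\[
\|\mathbf E\|_\square=\max_{\vf,\vf'\in[0,1]^N}|\vf^T\mathbf E\vf'|.
\]

\subsection{The Bi-SIS Model}
Let $\mA,\mB$ be the adjacency matrices of two connected simple undirected
graphs on $\cN$. With infection rates $\beta_1,\beta_2>0$ and recovery rates
$\delta_1,\delta_2>0$, the model is
\begin{equation}\label{eq:ode}
\begin{split}
\dot\vx&=\beta_1\diag(\ones-\vx-\vy)\mA\vx-\delta_1\vx,\\
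\dot\vy&=\beta_2\diag(\ones-\vx-\vy)\mB\vy-\delta_2\vy.
\end{split}
\end{equation}
Put $\tau_k=\beta_k/\delta_k$, $\mM=\tau_1\mA$ and $\mL=\tau_2\mB$. The
reproduction numbers are $R_1=\lambda(\mM)$ and $R_2=\lambda(\mL)$.

By a \textit{network} we mean any pair $(\mM,\mL)$ of symmetric non-negative
$N\times N$ matrices with $R_1,R_2>1$. Weights, loops and several components are
allowed. A \textit{graph network} is one that arises from connected simple
graphs as above.

An equilibrium of a network is a pair $\vx,\vy\ge\0$ with
\begin{equation}\label{eq:fp}
\vx=\diag(\vs)\mM\vx,\qquad \vy=\diag(\vs)\mL\vy,
\end{equation}
where $\vz=\vx+\vy$ and $\vs=\ones-\vz\ge\0$. It is a CE if $\vx,\vy\gg\0$.
Its average prevalence is $\bar z=\ones^T\vz/N$. With $\vu=\mM\vx$ and
$\vv=\mL\vy$, equation \eqref{eq:fp} gives
\begin{equation}\label{eq:uv}
s_i=\frac1{1+u_i+v_i}>0,\qquad x_i=s_iu_i,\qquad y_i=s_iv_i.
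\end{equation}
If $x_i=0$, then $\vx$ vanishes at all $\mM$-neighbors of $i$. Hence $\vx$ is
positive or identically zero on each component of $\mM$, and likewise for $\vy$
and $\mL$.

A graph network has unique positive single-virus equilibria $\vx^*,\vy^*$
\cite{yorke}. Let $I_1=\lambda(\diag(\ones-\vy^*)\mM)$ and
$I_2=\lambda(\diag(\ones-\vx^*)\mL)$. The regimes identified in \cite{dme} are:
\begin{itemize}
\item[(C1)] $I_1>1\ge I_2$, where the outcome is $(\vx^*,\0)$;
\item[(C2)] $I_2>1\ge I_1$, where the outcome is $(\0,\vy^*)$;
\item[(C3)] $I_1,I_2>1$, where a CE exists.
\end{itemize}
To treat these together, call an equilibrium \textit{uninvadable} if
\begin{equation}\label{eq:uninv}
\lambda(\diag(\vs)\mM)\le1,\qquad \lambda(\diag(\vs)\mL)\le1.
\end{equation}
By \eqref{eq:fp} and the Perron--Frobenius theorem, the first condition holds
whenever $x_i>0$ for every non-zero row $i$ of $\mM$, and similarly for the
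second. Thus every CE is uninvadable, as are the outcomes in (C1) and (C2).

\subsection{Known Bounds}
The ratios studied in \cite{dhe} are conditional probabilities with odds $u_i$
and $v_i$, since
\[
\frac{x_i}{1-y_i}=\frac{u_i}{1+u_i},\qquad
\frac{y_i}{1-x_i}=\frac{v_i}{1+v_i}.
\]
Let primes denote values after an increase of $\tau_1$. For CE of graph networks
in (C3), Theorem~1, Corollary~1 and Proposition~2 of \cite{dhe} read,
respectively,
\begin{gather}
u_i'/u_i>1,\qquad v_i'/v_i<1,\label{eq:old1}\\
x_i<x_i^*(1-y_i),\qquad y_i<y_i^*(1-x_i),\label{eq:old2}\\
\frac{\bar z}{1-\bar z}<(R_1-1)+(R_2-1).\label{eq:old3}
\end{gather}

\section{Sharp Quantitative Analysis of the Bi-SIS Model}\label{sec:main}

We begin with the inequality behind the first two theorems. For two equilibria,
denote the gain of Virus 1 and the loss of Virus 2 by
\[
g_i=x_i'-x_i,\qquad \ell_i=y_i-y_i',
\]
so that $g_i-\ell_i=z_i'-z_i$. Put $\Gamma(g,\ell)=(g_+^2-\ell_+^2)(g-\ell)$.
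This is non-negative because $t\mapsto t_+^2$ is non-decreasing.

\begin{lemma}\label{lem:key}
Let $(\vx,\vy)$ and $(\vx',\vy')$ be uninvadable equilibria of networks
$(\mM,\mL)$ and $(\mM',\mL')$. Put $\varphi_i=(g_i)_+^2/x_i'$ and
$\psi_i=(\ell_i)_+^2/y_i$, with $0/0=0$. Then $\0\le\vphi\le\vx'$,
$\0\le\vpsi\le\vy$, and
\begin{equation}\label{eq:key}
\sum_i\frac{\Gamma(g_i,\ell_i)}{s_is_i'}
\le\vphi^T(\mM'-\mM)\vx'+\vpsi^T(\mL-\mL')\vy.
\end{equation}
\end{lemma}

The two equilibria need not be ordered, close, or joined by a differentiable
branch. This allows us to treat finite changes of the rates. For a CE, define
\begin{equation}\label{eq:kD}
\kappa=\min_j\frac{x_j}{y_j},\qquad D=\max_j\,(x_j-\kappa y_j).
\end{equation}
The number $D\in[0,1)$ measures how far the two infection profiles are from
being proportional.

\begin{theorem}\label{thm:rates}
Let $(\vx,\vy)$ be a CE of a network $(\mM,\mL)$. Let $\rho>1$, and let
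$(\vx',\vy')$ be an uninvadable equilibrium of $(\rho\mM,\mL)$. If $\vy'\ne\0$,
then $D>0$ and, for every $i\in\cN$,
\begin{equation}\label{eq:rates}
\frac{u_i'}{u_i}\ge1+\frac{\rho-1}{D},\qquad
\frac{v_i'}{v_i}\le1-\kappa\,\frac{\rho-1}{D}.
\end{equation}
In particular, $\vy'=\0$ whenever $\rho\ge1+D/\kappa$.
\end{theorem}

Exchanging the viruses gives the corresponding statement for $\tau_2$, so
Theorem~\ref{thm:rates} contains \cite[Theorem~1]{dhe}. Since $D<1$, the odds
$u_i$ grow more than proportionally to $\tau_1$. The response is large when the
two profiles are nearly proportional. In a market with two products, the last
assertion gives an increase in strength that is sure to eliminate the rival. It
is computed from the current shares, without knowing either graph. A similar
argument improves \eqref{eq:old2}.

\begin{proposition}\label{prop:single}
At a CE of a graph network, let $\theta=\max_jx_j/z_j<1$. Then, for every
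$i\in\cN$,
\begin{equation}\label{eq:single}
\frac{x_i}{1-y_i}\le\frac{\theta x_i^*}{1-(1-\theta)x_i^*}<x_i^*.
\end{equation}
The same holds with the viruses exchanged.
\end{proposition}

There is a second way to read \eqref{eq:old1}. Clearing denominators turns it
into bounds on the exchange ratio between the viruses:
\[
\frac{y_i}{1-x_i}<\frac{\ell_i}{g_i}<\frac{1-y_i}{x_i}.
\]
This interval contains $1$, but it can be very wide, and it does not shrink with
the change in $\tau_1$. Our next result shows that the exchange is one for one
up to an error which does shrink, uniformly over networks.

\begin{theorem}\label{thm:cube}
Let $(\vx,\vy)$ and $(\vx',\vy')$ be uninvadable equilibria of networks
$(\mM,\mL)$ and $(\mM',\mL')$.

(a) If $\mM'\ge\mM$ and $\mL'\le\mL$, then
\begin{equation}\label{eq:cube}
\begin{split}
\frac1N\sum_i|g_i-\ell_i|^3\le{}&\Big(1-\frac1{R_1'}\Big)^2\lambda(\mM'-\mM)\\
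&+\Big(1-\frac1{R_2}\Big)^2\lambda(\mL-\mL').
\end{split}
\end{equation}
In particular, if $(\mM',\mL')=(\rho\mM,\mL)$ with $\rho>1$, then
\begin{equation}\label{eq:cube1}
\frac1N\sum_i|g_i-\ell_i|^3\le\Big(1-\frac1{R_1'}\Big)^2(R_1'-R_1).
\end{equation}

(b) Without any ordering of the two networks,
\begin{equation}\label{eq:cut}
\sum_i|z_i'-z_i|^3\le4\|\mM'-\mM\|_\square+4\|\mL'-\mL\|_\square.
\end{equation}
\end{theorem}

By \eqref{eq:cube1} and Jensen's inequality, the average of $|g_i-\ell_i|$ is at
most $(R_1'-R_1)^{1/3}$. No such bound holds for $g_i$ or $\ell_i$ separately:
when $\mA=\mB$, the outcome jumps from $(\0,\vy^*)$ to $(\vx^*,\0)$ as $\tau_1$
crosses $\tau_2$ \cite{prakash}. Part (b) also covers changes of topology. For
example, adding or deleting $k$ edges of the first graph gives
$\sum_i|z_i'-z_i|^3\le8k\tau_1$. Symmetry cannot be dropped from
Theorem~\ref{thm:cube}, since the directed example in \cite[Section~2.4]{ay} has
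two stable CE with different $\vz$ at the same parameters.

We now turn to \eqref{eq:old3}. Let $\gamma=1.1235\ldots$ be the unique positive
root of
\begin{equation}\label{eq:gamma}
\gamma^6+6\gamma^4-6\gamma^2-4=0,
\end{equation}
and put
\[
c_*=\frac{\gamma(2+\gamma^2)}{2+\gamma^4}=1.01999\ldots.
\]

\begin{theorem}\label{thm:prev}
Let $R=\max(R_1,R_2)$. Every equilibrium of a network satisfies
\begin{equation}\label{eq:prev}
\frac{\bar z}{1-\bar z}\le c_*(R-1).
\end{equation}
If $\min(R_1,R_2)-1\le\frac34(R-1)$, it satisfies the stronger bound
\begin{equation}\label{eq:prev2}
\frac{\bar z}{1-\bar z}\le R-1.
\end{equation}
\end{theorem}

Theorem~\ref{thm:prev} is strictly stronger than \eqref{eq:old3} for all
$R_1,R_2>1$. Where \eqref{eq:prev2} applies, the weaker virus disappears from
the bound. Elsewhere the right side of \eqref{eq:old3} exceeds $\frac74(R-1)$,
and \eqref{eq:prev} replaces it by less than $1.02(R-1)$.

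\section{Tightness and Numerical Results}\label{sec:tight}

The three theorems are sharp within the setting of \cite{dhe}.

\begin{proposition}\label{prop:tight}
The following hold for CE of graph networks in (C3). In (i) and (ii), only
$\tau_1$ is changed, and (C3) holds both before and after the change.

(i) Let $\kappa_0>0$, $0<D_0<1$ and $1<\rho<1+D_0/\kappa_0$. There is a sequence
of examples with $(\kappa,D)\to(\kappa_0,D_0)$ in which both inequalities in
\eqref{eq:rates} tend to equalities at a common node.

(ii) For every $R_1>1$, there is a sequence with $R_1'\downarrow R_1$ in which
the ratio of the two sides of \eqref{eq:cube1} tends to $1$. There is also a
sequence with $R_1'\downarrow R_1$ and
$\bar z-\bar z'\ge C(R_1'-R_1)^{1/3}$ for a fixed $C>0$.

(iii) No smaller constant can replace $c_*$ in \eqref{eq:prev} for all $R$. For
all $R_1,R_2$ to which \eqref{eq:prev2} applies, its right side cannot be
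lowered.
\end{proposition}

Part (ii) also shows that strengthening a virus can \textit{reduce} the total
prevalence, by the largest order that Theorem~\ref{thm:cube} permits.

We prove the proposition with weighted examples that can be solved exactly, and
transfer them to simple graphs by the next lemma. Call a network
\textit{anchored} if every component of $\mM+\mL$ contains a node whose row in
$\mM$ or in $\mL$ is zero.

\begin{lemma}\label{lem:real}
Let $(\mM,\mL)$ be anchored. For each $\rho$ in a finite subset of $[1,\infty)$,
let $(\vx^\rho,\vy^\rho)$ be an uninvadable equilibrium of $(\rho\mM,\mL)$ with
$\vx^\rho,\vy^\rho$ linearly independent. For every $\varepsilon>0$ there are
$n$ and a graph network $(\tilde\mM,\tilde\mL)$ on $\cN\times\mathbb Z_n$, with
the same $R_1,R_2$, such that each $(\rho\tilde\mM,\tilde\mL)$ satisfies (C3)
and has a CE within $\varepsilon$ of $(x_i^\rho,y_i^\rho)$ at every node
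$(i,a)$.
\end{lemma}

In the examples the nodes are split into blocks $V_k$, and subscripts refer to
blocks. A matrix $\bar\mM$ with $|V_k|\bar M_{kl}=|V_l|\bar M_{lk}$ defines a
symmetric $\mM$ by $M_{ij}=\bar M_{kl}/|V_l|$ for $i\in V_k$, $j\in V_l$. Then
$\mM$ acts as $\bar\mM$ on block-constant vectors, and
$\lambda(\mM)=\lambda(\bar\mM)$. In two-block examples, $|V_2|=\eta|V_1|$ with
$\eta>0$ rational.

All the networks below are anchored. In each listed equilibrium, $\vx$ and $\vy$
are linearly independent and are positive on the non-zero rows of $\mM$ and
$\mL$, respectively. Lemma~\ref{lem:real} therefore applies to each of them.

\textit{Example 1, for (i).} Put $m=1/(1-D_0)$,
$c=\kappa_0/((1+\kappa_0)D_0)$, and
\[
\bar\mM=\begin{pmatrix}m&\eta c\\c&0\end{pmatrix},\qquad
\bar\mL=\begin{pmatrix}0&0\\0&2\end{pmatrix}.
\]
The equations \eqref{eq:fp} for $(\rho\mM,\mL)$ are solved by $y_1=0$ and
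\[
\frac1{1-x_1}=\rho m+\frac{\eta\rho^2c^2}2,\quad
x_2=\frac{\rho cx_1}2,\quad y_2=\frac12-x_2.
\]
As $\eta\to0$ we have $\rho x_1\to\rho-1+D_0$, so
\begin{align*}
u_2=2x_2&\to\frac{\kappa_0}{1+\kappa_0}\Big(1+\frac{\rho-1}{D_0}\Big),\\
v_2=2y_2&\to\frac1{1+\kappa_0}\Big(1-\kappa_0\frac{\rho-1}{D_0}\Big)>0.
\end{align*}
The same formulas hold at $\rho=1$, where $x_2/y_2\to\kappa_0$ and $x_1\to D_0$.
For the graphs of Lemma~\ref{lem:real}, the pair $(\kappa,D)$ tends to
$(x_2/y_2,x_1)$ as $\varepsilon\to0$. This proves (i), at the nodes of $V_2$.

\textit{Example 2, for (ii).} Fix $0<t'<t<1-1/R_1$, and let $c>0$ be small.
Put $T(\xi)=m+\eta c^2/(1+c\xi)$, with $m$ chosen so that $T(t)=R_1$. Then
$m>1$ for small $c$. Take
\[
\bar\mM=\begin{pmatrix}T(\xi)&0\\0&0\end{pmatrix},\qquad
\bar\mL=\begin{pmatrix}m&\eta c\\c&0\end{pmatrix}.
\]
For $\xi\in\{t,t'\}$, an equilibrium is
\[
\vx=\Big(1-\frac1{T(\xi)}-\xi,\ 0\Big),\qquad
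\vy=\Big(\xi,\ \frac{c\xi}{1+c\xi}\Big).
\]
Passing from $t$ to $t'$ raises $R_1$ to $R_1'=T(t')$. As $c\to0$,
\[
R_1'-R_1\sim\eta c^3(t-t'),\qquad z_2-z_2'\sim c(t-t'),
\]
while $z_1'-z_1=O(c^3)$. Hence $\bar z-\bar z'$ is positive and of order
$(R_1'-R_1)^{1/3}$. Moreover,
\[
\frac{N^{-1}\sum_i|g_i-\ell_i|^3}{R_1'-R_1}\to\frac{(t-t')^2}{1+\eta}.
\]
This limit can be made arbitrarily close to $(1-1/R_1)^2$, which proves (ii).

\textit{Example 3, for (iii).} Choose rational numbers $1<\sigma<R$ and put
\[
s_0=\frac1{R\sigma},\qquad s_1=s_2=\frac\sigma R,\qquad z_k=1-s_k.
\]
Take blocks with $|V_1|=|V_2|=\eta|V_0|$, where $\eta=\sigma^2z_0^2/(4z_1^2)$.
Let the only non-zero matrix entries be
\[
\bar M_{01}=\bar L_{02}=\frac{z_0}{2s_0z_1},\qquad
\bar M_{10}=\bar L_{20}=\frac{2z_1}{s_1z_0}.
\]
Both layers are bipartite, and $R_1=R_2=(s_0s_1)^{-1/2}=R$. The pair
$\vx=(z_0/2,z_1,0)$, $\vy=(z_0/2,0,z_1)$ is an equilibrium, with
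\[
R(1-\bar z)=\frac{1/\sigma+2\eta\sigma}{1+2\eta}.
\]
As $R\to\infty$ we have $\eta\to\sigma^2/4$, and therefore
\[
\frac{\bar z}{(R-1)(1-\bar z)}\to\frac{\sigma(2+\sigma^2)}{2+\sigma^4}.
\]
Letting $\sigma\to\gamma$ shows that $c_*$ is optimal.

For \eqref{eq:prev2} with $R_1\ge R_2$, take two blocks with
$\bar\mM=\diag(R_1,0)$ and $\bar\mL=\diag(0,R_2)$. The equilibrium
$\vx=(1-1/R_1,0)$, $\vy=(0,1-1/R_2)$ has $\bar z\to1-1/R_1$ as $\eta\to0$.
This completes the proof of Proposition~\ref{prop:tight}.

\begin{table}[t]
\caption{Average prevalence $\bar z$ and its upper bounds for $R_1=R_2=R$}
\label{tab}
\centering
\begin{tabular}{|c|c|c|c|c|c|}
\hline
$R$&$\sigma$&$1-1/R$&Example 3&Bound \eqref{eq:prev}&Bound \eqref{eq:old3}\\
\hline
1.25&1.02&0.2000&0.2025&0.2032&0.3333\\
2&1.05&0.5000&0.5042&0.5050&0.6667\\
5&1.10&0.8000&0.8029&0.8031&0.8889\\
\hline
\end{tabular}
\end{table}

Table~\ref{tab} evaluates the formulas of Example 3 at moderate values of $R$.
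In each row the prevalence exceeds the single-virus bound $1-1/R$, and is within
$10^{-3}$ of the value allowed by \eqref{eq:prev}.

\section{Conclusion}\label{sec:concl}
For bi-SIS epidemics on undirected graphs, we have turned the monotonicity
theorem of \cite{dhe} into sharp estimates of how one virus displaces the other,
and found the best uniform constant in the spectral prevalence bound. We do not
claim that the constant $4$ in \eqref{eq:cut} or the threshold $3/4$ in
Theorem~\ref{thm:prev} is optimal. The exact maximal prevalence for fixed,
nearly equal $R_1$ and $R_2$ also remains to be determined.

\appendices
\section{Proofs of Results}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
The bounds on $\vphi,\vpsi$ follow from $(g_i)_+\le x_i'$ and
$(\ell_i)_+\le y_i$. We first show that
\begin{equation}\label{eq:picone}
\vphi^T\mM\vx'\le\sum_i\frac{(g_i)_+^2}{s_i}.
\end{equation}
Both sides split over the components of $\mM$, so fix one component and restrict
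all vectors and sums to it.

Suppose that $\vx=\0$ there. Then $\varphi_i=g_i=x_i'$. The matrix
$\diag(\vs)\mM$ is similar to the symmetric matrix
$\diag(\vs)^{1/2}\mM\diag(\vs)^{1/2}$. Thus \eqref{eq:uninv} gives
$\vf^T\mM\vf\le\sum_if_i^2/s_i$ for all $\vf$, and $\vf=\vx'$ gives
\eqref{eq:picone}.

Otherwise $\vx\gg\0$ on the component. Put $t_i=x_i'/x_i$ and
$F(t)=(t-1)_+^2/t$, with $F(0)=0$. The function $F$ is non-decreasing on
$[0,\infty)$, and $\varphi_i=x_iF(t_i)$. Using $x_i/s_i=[\mM\vx]_i$ and then the
symmetry of $\mM$,
\begin{align*}
&\sum_i\frac{(g_i)_+^2}{s_i}-\vphi^T\mM\vx'
=\sum_{i,j}M_{ij}x_ix_jF(t_i)(t_i-t_j)\\
&\quad=\frac12\sum_{i,j}M_{ij}x_ix_j\big(F(t_i)-F(t_j)\big)(t_i-t_j)\ge0.
\end{align*}
This proves \eqref{eq:picone}.

By \eqref{eq:fp}, $\vphi^T\mM'\vx'=\sum_i(g_i)_+^2/s_i'$. Hence
\[
\sum_i(g_i)_+^2\Big(\frac1{s_i'}-\frac1{s_i}\Big)\le\vphi^T(\mM'-\mM)\vx'.
\]
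Exchanging both the viruses and the two networks gives
\[
\sum_i(\ell_i)_+^2\Big(\frac1{s_i}-\frac1{s_i'}\Big)\le\vpsi^T(\mL-\mL')\vy.
\]
Since $1/s_i'-1/s_i=(g_i-\ell_i)/(s_is_i')$, the sum of these two inequalities
is \eqref{eq:key}.
\end{proof}

We also use Lemma~\ref{lem:key} with the two networks exchanged:
\begin{equation}\label{eq:swap}
\sum_i\frac{\Gamma(-g_i,-\ell_i)}{s_is_i'}
\le\tilde\vphi^T(\mM-\mM')\vx+\tilde\vpsi^T(\mL'-\mL)\vy',
\end{equation}
where $\tilde\varphi_i=(g_i)_-^2/x_i$ and $\tilde\psi_i=(\ell_i)_-^2/y_i'$ lie
in $[0,1]$.

\begin{proof}[Proof of Theorem~\ref{thm:rates}]
The left side of \eqref{eq:swap} is non-negative, and the right side equals
$-(\rho-1)\sum_i(g_i)_-^2/s_i$. Thus all $g_i\ge0$. Now \eqref{eq:swap} reads
\[
\sum_i\frac{(\ell_i)_-^2(g_i-\ell_i)}{s_is_i'}\le0,
\]
which forces all $\ell_i\ge0$. Therefore $\vu'=\rho\mM\vx'\ge\rho\vu$ and
$\vv'=\mL\vy'\le\vv$.

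Assume $\vy'\ne\0$, and put
\[
p=\min_i\frac{u_i'}{u_i}>1,\qquad q=\max_i\frac{v_i'}{v_i}\in(0,1].
\]
Define
\[
\Theta_i=s_i+px_i+qy_i=1+(p-1)x_i-(1-q)y_i.
\]
The function $u/(1+u+v)$ increases in $u$ and decreases in $v$, so \eqref{eq:uv}
gives
\[
x_i'\ge\frac{pu_i}{1+pu_i+qv_i}=\frac{px_i}{\Theta_i},\qquad
y_i'\le\frac{qy_i}{\Theta_i}.
\]
Applying $\rho\mM$ and $\mL$, respectively, yields
\[
\vu'\ge\frac{\rho p}{\max_i\Theta_i}\,\vu,\qquad
\vv'\le\frac q{\min_i\Theta_i}\,\vv.
\]
By the definitions of $p$ and $q$, it follows that $\max_i\Theta_i\ge\rho$ and
$\min_i\Theta_i\le1$.

The second inequality gives a node $j$ with $(p-1)x_j\le(1-q)y_j$, so
$1-q\ge\kappa(p-1)$. The first then gives
\[
\rho-1\le\max_i\big[(p-1)x_i-\kappa(p-1)y_i\big]=(p-1)D.
\]
Thus $D>0$, $p\ge1+(\rho-1)/D$ and $q\le1-\kappa(\rho-1)/D$, which is
\eqref{eq:rates}. Since $q>0$, we also get $\rho<1+D/\kappa$. The last assertion
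of the theorem is the contrapositive.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:single}]
Let $\vu^*=\mM\vx^*$ and $p=\min_iu_i^*/u_i>0$. Then
\[
x_i^*=\frac{u_i^*}{1+u_i^*}\ge\frac{px_i}{s_i+px_i}.
\]
Applying $\mM$ gives $\vu^*\ge p\vu/\max_i(s_i+px_i)$, so $s_j+px_j\ge1$ for
some $j$. Hence $p\ge z_j/x_j\ge1/\theta$, and
$u_i\le\theta u_i^*=\theta x_i^*/(1-x_i^*)$. Substituting in
$x_i/(1-y_i)=u_i/(1+u_i)$ proves \eqref{eq:single}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cube}]
(a) We first bound the second moment of any equilibrium. By \eqref{eq:fp} and
the Rayleigh quotient,
\[
\sum_i\frac{x_i^2}{1-x_i}\le\sum_i\frac{x_i^2}{s_i}
=\vx^T\mM\vx\le R_1\sum_ix_i^2.
\]
The function $t/(1-\sqrt t)=\sum_{n\ge0}t^{1+n/2}$ is convex on $[0,1)$. With
$\mu=\vx^T\vx/N$, Jensen's inequality gives $\mu/(1-\sqrt\mu)\le R_1\mu$. The
same argument applies to $\vy$, so
\begin{equation}\label{eq:moment}
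\frac{\vx^T\vx}N\le\Big(1-\frac1{R_1}\Big)^2,\qquad
\frac{\vy^T\vy}N\le\Big(1-\frac1{R_2}\Big)^2.
\end{equation}

The right side of \eqref{eq:swap} is non-positive, so $\Gamma(-g_i,-\ell_i)=0$
for every $i$. Thus either $g_i=\ell_i$, or both are non-negative. In both cases
\[
\Gamma(g_i,\ell_i)=(g_i+\ell_i)(g_i-\ell_i)^2\ge|g_i-\ell_i|^3.
\]
Using $s_is_i'\le1$, $\vphi\le\vx'$ and $\vpsi\le\vy$ in \eqref{eq:key}, we get
\begin{align*}
\sum_i|g_i-\ell_i|^3&\le\vx'^T(\mM'-\mM)\vx'+\vy^T(\mL-\mL')\vy\\
&\le\lambda(\mM'-\mM)\,\vx'^T\vx'+\lambda(\mL-\mL')\,\vy^T\vy.
\end{align*}
Applying \eqref{eq:moment} to $\vx'$ and $\vy$ proves \eqref{eq:cube}.

(b) For all real $g,\ell$,
\[
\Gamma(g,\ell)+\Gamma(-g,-\ell)=(g-\ell)\int_\ell^g2|t|\,dt
\ge\tfrac12|g-\ell|^3.
\]
Add \eqref{eq:key} and \eqref{eq:swap}. All vectors on their right sides lie in
$[0,1]^N$, so the sum of the right sides is at most
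$2\|\mM'-\mM\|_\square+2\|\mL'-\mL\|_\square$. This gives \eqref{eq:cut}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:prev}]
Put
\[
k=1-\frac1R,\qquad r_i=\frac1{Rs_i},\qquad w_i=\frac{z_i}{(R-1)s_i}.
\]
Direct substitution gives
\begin{equation}\label{eq:rw}
r_i-1=k(w_i-1),\qquad z_i=kw_i/r_i.
\end{equation}

\textit{Step 1: two refinements of the Rayleigh bound.} The matrix
$\mathbf K=\mM/R$ has $\lambda(\mathbf K)\le1$ and $[\mathbf K\vx]_i=r_ix_i$.
Take either $e_i=(r_i-1)_+$ for all $i$, or $e_i=-(r_i-1)_-$ for all $i$, and
let $d_i=e_ix_i$. The entries of $\vd$ have one sign, so
$\vd^T\mathbf K\vd\ge0$. Hence
\[
\sum_i(1+e_i)^2x_i^2\ge(\vx+\vd)^T\mathbf K(\vx+\vd)
\ge\sum_ir_i(1+2e_i)x_i^2.
\]
The expression $r(1+2e)-(1+e)^2$ equals $r-1$ at $e=0$ and $r(r-1)$ at $e=r-1$.
The two choices therefore give
\begin{align*}
\sum_ix_i^2(r_i-1)\max(r_i,1)&\le0,\\
\sum_ix_i^2(r_i-1)\min(r_i,1)&\le0.
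\end{align*}
The same inequalities hold for $\vy$. For $\alpha_1,\alpha_2>0$, chosen below,
let
\[
h(r)=\alpha_1\max(r,1)+\alpha_2\min(r,1).
\]
Let $\omega(r)=1/2$ for $r\ge1$ and $\omega(r)=1$ for $r<1$. Since
$z_i^2/2\le x_i^2+y_i^2\le z_i^2$, we obtain
\begin{equation}\label{eq:sum}
\sum_iz_i^2\,\omega(r_i)(r_i-1)h(r_i)\le0.
\end{equation}

\textit{Step 2: a scalar inequality.} We choose $\alpha_1,\alpha_2$ so that
\begin{equation}\label{eq:scalar}
\omega(w)(w-1)h(w)\ge1-c_*/w\quad\text{for all }w>0.
\end{equation}
Put $H=2\gamma^2(\gamma+1)/(2+\gamma^4)$ and
\[
\alpha_1=\frac{2c_*/\gamma^2-H}{\gamma-1},\qquad
\alpha_2=\frac{H-c_*\gamma^3}{\gamma-1}.
\]
Their positivity is equivalent, respectively, to
\[
2+\gamma^2>\gamma^3(\gamma+1),\qquad 2(\gamma+1)>\gamma^2(2+\gamma^2).
\]
A sign change in \eqref{eq:gamma} gives $1.26<\gamma^2<1.27$, and so
$1.12<\gamma<1.13$. The two inequalities then follow from $3.26>3.08$ and
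$4.24>4.16$.

We also have $\alpha_1\gamma+\alpha_2=H$. Indeed, after clearing denominators
this becomes $(2+\gamma^2)(2-\gamma^4)=4\gamma^2(\gamma^2-1)$, which is
\eqref{eq:gamma}. Consider the convex quadratics
\begin{align*}
G_+(w)&=\tfrac12(w-1)(\alpha_1w+\alpha_2),\\
G_-(w)&=(w-1)(\alpha_1+\alpha_2w).
\end{align*}
They satisfy
\begin{align*}
G_+(\gamma)&=\tfrac12(\gamma-1)H=1-c_*/\gamma,\\
G_+'(\gamma)&=\tfrac12\big(H+(\gamma-1)\alpha_1\big)=c_*/\gamma^2,\\
G_-(1/\gamma)&=(1-\gamma)H/\gamma^2=1-c_*\gamma,\\
G_-'(1/\gamma)&=\big(H-(\gamma-1)\alpha_2\big)/\gamma=c_*\gamma^2.
\end{align*}
Each is thus tangent to the concave function $1-c_*/w$, and lies above it on
$(0,\infty)$. The left side of \eqref{eq:scalar} is $G_+(w)$ for $w\ge1$ and
$G_-(w)$ for $w<1$. This proves \eqref{eq:scalar}.

\textit{Step 3: proof of \eqref{eq:prev}.} Fix a node with $z_i>0$ and drop the
index. By \eqref{eq:rw}, $r$ lies between $1$ and $w$, and
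$\omega(r)=\omega(w)$. The function $h(t)/t$ is decreasing, so
\[
z(r-1)h(r)=k^2(w-1)\,w\,\frac{h(r)}r\ge k^2(w-1)h(w).
\]
Multiplying by $z\,\omega(r)$ and using \eqref{eq:scalar} gives
\begin{align*}
z^2\omega(r)(r-1)h(r)&\ge k^2z(1-c_*/w)\\
&=k^2\big(z-c_*(R-1)s\big).
\end{align*}
The inequality between the first and last expressions also holds when $z=0$.
Summing over nodes and applying \eqref{eq:sum} yields
$\bar z\le c_*(R-1)(1-\bar z)$.

\textit{Step 4: proof of \eqref{eq:prev2}.} Suppose $R_1=R$ and
$R_2-1\le\frac34(R-1)$. Since $1/s_i=1+(R-1)w_i$, the Rayleigh bounds
$\vx^T\mM\vx\le R_1\vx^T\vx$ and $\vy^T\mL\vy\le R_2\vy^T\vy$ imply
\[
\sum_ix_i^2(w_i-1)\le0,\qquad\sum_iy_i^2(4w_i-3)\le0.
\]
At each node,
\begin{align*}
&w\big[x^2(w-1)+y^2(4w-3)\big]-z^2(w-1)\\
&\qquad=x^2(w-1)^2-2xy(w-1)+y^2(2w-1)^2.
\end{align*}
For $w\le1$ all three terms on the right are non-negative. For $w\ge1$ their sum
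is at least $(x(w-1)-y)^2$. Dividing by $w$ at the nodes with $z>0$ and summing,
we find
\[
0\ge\sum_{i:\,z_i>0}z_i^2(1-1/w_i)=R\sum_iz_i(z_i-k).
\]
Hence $\bar z^2\le\vz^T\vz/N\le k\bar z$. Thus $\bar z\le k$, which is
\eqref{eq:prev2}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:real}]
\textit{Step 1: every network has an uninvadable equilibrium.} For $\zeta>0$,
let $\vu=\mM\vx+\zeta\ones$ and $\vv=\mL\vy+\zeta\ones$. The map
$(x_i,y_i)_i\mapsto\big((u_i,v_i)/(1+u_i+v_i)\big)_i$ has a fixed point in
$[0,1]^{2N}$ by Brouwer's theorem. At this point $\vx,\vy,\vs\gg\0$,
$\diag(\vs)\mM\vx\le\vx$ and $\diag(\vs)\mL\vy\le\vy$, so \eqref{eq:uninv}
holds. Any limit point as $\zeta\to0$ is an uninvadable equilibrium.

\textit{Step 2: an anchored network has only one.} By
Theorem~\ref{thm:cube}(b), two uninvadable equilibria of any one network have
the same $\vs$. Their difference $\vd=\vx'-\vx=\vy-\vy'$ therefore satisfies
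\begin{equation}\label{eq:d}
\vd=\diag(\vs)\mM\vd=\diag(\vs)\mL\vd.
\end{equation}
By \eqref{eq:uninv} and the Perron--Frobenius theorem, $\vd$ is identically zero
or nowhere zero on each component of $\mM$, and on each component of $\mL$. It
vanishes at any node with a zero row in either matrix. In an anchored network
this forces $\vd=\0$.

\textit{Step 3: construction of the graphs.} For a large integer $m$, let
\[
P_{ij}=2\lfloor mM_{ij}\rfloor+2,\qquad Q_{ij}=2\lfloor mL_{ij}\rfloor+2,
\]
and take $n$ larger than all these entries. In the first graph, join $(i,a)$ to
$(j,b)$ when
\[
b-a\in\{\pm1,\dots,\pm P_{ij}/2\}\pmod n.
\]
Define the second graph in the same way from $\mQ$. Both graphs are simple and
undirected. They are connected, because each set $\{i\}\times\mathbb Z_n$
contains a spanning cycle and any two of these sets are joined. Their adjacency
matrices act as $\mP$ and $\mQ$ on vectors that do not depend on $a$. Lifting
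the Perron vectors shows that their spectral radii are $\lambda(\mP)$ and
$\lambda(\mQ)$.

Choose $\tau_1=R_1/\lambda(\mP)$ and $\tau_2=R_2/\lambda(\mQ)$. Then
$(\tau_1\mP,\tau_2\mQ)\to(\mM,\mL)$ as $m\to\infty$. For each $\rho$, Step 1
gives an uninvadable equilibrium of $(\rho\tau_1\mP,\tau_2\mQ)$. Conditions
\eqref{eq:fp} and \eqref{eq:uninv} pass to limits, so by compactness and Step 2
these equilibria converge to $(\vx^\rho,\vy^\rho)$. For large $m$ their two
vectors are linearly independent, hence non-zero, and hence positive. They lift
to CE of the graph networks with the required accuracy.

\textit{Step 4: condition (C3).} Let $(\vx,\vy)$ be one of the lifted CE. If
$I_2\le1$, then $(\vx^*,\0)$ is also uninvadable. Applying \eqref{eq:d} to these
two equilibria shows that $\vy$ is fixed by the irreducible matrix
$\diag(\vs)\rho\tilde\mM$. So is $\vx$, and both are positive. They are
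therefore proportional, a contradiction. Thus $I_2>1$, and similarly $I_1>1$.
\end{proof}

\textit{Remark.} On a graph network, \eqref{eq:d} with $\vd\ne\0$ makes the two
profiles of a CE proportional. Then $\vx^*=\vy^*=\vz$ and $I_1=I_2=1$. The CE is
therefore unique in (C3). This is the analogue of the uniqueness results in
\cite{heni,baili,cssw}, and we do not count it among our contributions. It does
imply that the three fixed points reported numerically in \cite[Fig.~2(c)]{dhe}
cannot be distinct exact CE of one undirected network in (C3).

\end{document}
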